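\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\Sh}{\widehat{S}}

\title{An Elementary Analysis of One-Pass AUC Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-pass AUC algorithm of Gao, Jin, Zhu and Zhou rests on two guarantees: the pairwise square loss is consistent with AUC, and gradient descent on this loss has small regret even when the covariance matrices are replaced by low-rank sketches. We give short, self-contained proofs of both. Consistency follows by completing a square under the balanced mixture of the two classes; the argument covers every distribution and gives a square-root rate. The low-rank bound follows from a scalar chi-square estimate, with a sketch size that does not depend on the dimension. The original regret statements are false as printed. We prove them after three corrections, and give a counterexample for each feature that we change.
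\end{abstract}

\noindent\textbf{Keywords:} AUC optimization, consistency, square loss, online learning, sketching

\section{Introduction}

AUC is the probability that a score function ranks a positive instance above a negative one. It is commonly optimized through the pairwise square loss \citep{YY22}, which depends on the data only through class means and covariances. \citet{GJZZ13} used this property to design the one-pass algorithm OPAUC. Their main theoretical result consists of three theorems: consistency of the square loss, a regret bound with exact covariance matrices, and a regret bound with low-rank sketches. The first and the third have long proofs. In this work, we simplify both, and obtain the second along the way.

The original consistency proof works on a finite instance space. It solves the $n$ optimality equations through sums over permutations of multisets, and relies on \citet{GZ15} to pass from minimizers to consistency. The general criterion of \citet{GZ15} does not apply directly, since it requires a non-increasing loss, and their excess-risk bound for the square loss assumes noiseless labels; see also \citet{MW16} on optimal scorers for pairwise losses. We show that, under the balanced mixture of the classes, the risk is a constant plus two squares. This identity gives the minimizer and controls all near-minimizers at once.

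The ingredients have precedents. \citet{YWL16} rewrote the pairwise square loss in terms of class moments. \citet{KDH11} and \citet{A14} bounded the AUC regret by the regret of \emph{univariate} losses, the former by balancing the classes. Our last step is the plug-in argument of \citet{CLV08} and \citet{A14}. The balanced posterior is also known to maximize the Fisher ratio \citep{KSBMS22}. We have not seen these ideas combined into a consistency proof for the pairwise square loss.

The original low-rank proof goes through a matrix tail inequality, a spectral approximation lemma, and a perturbation analysis of the minimizer. We avoid all three steps. Gradient descent needs only two numbers from each sketch: its quadratic form at the comparator, and its trace. Both are weighted sums of chi-square variables. The gradient descent estimate that we use is the classical one of \citet{CLW96}, and testing a sketch only at the optimal solution is a familiar device in regression \citep{S06}.

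We prove the consistency theorem as originally stated, and add a rate. The regret statements cannot be proved verbatim: a constant in the stepsize, an absolute value, and a factor $\lambda$ in the sketch size each make them false. With these three points corrected, we obtain slightly smaller bounds under a weaker condition on the sketch size. All comparisons refer to the arXiv version of \citet{GJZZ13}; we have not examined the journal version \citep{GWJZZ16}.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:main} states the theorems, which are proved in Section~\ref{sec:pf}. Section~\ref{sec:ex} gives the counterexamples, which the proofs do not use. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\mathcal{D}$ be a distribution on $\mathcal{X}\times\{+1,-1\}$ under which both labels have positive probability. Let $P$ and $Q$ be the distributions of positive and negative instances. For a measurable $f\colon\mathcal{X}\to\mathbb{R}$ and independent $\x^+\sim P$, $\x^-\sim Q$, write
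\[
\AUC(f)=\tfrac12+\tfrac12\E\sgn\big(f(\x^+)-f(\x^-)\big)
\quad\text{and}\quad
R_\Psi(f)=\E\big(1-f(\x^+)+f(\x^-)\big)^2 .
\]
Here $\sgn0=0$, so ties count one half. Let $\AUC^*=\sup_f\AUC(f)$ and $R_\Psi^*=\inf_fR_\Psi(f)$, over all measurable $f$. Following \citet{GZ15}, the square loss is \emph{consistent with AUC} if $R_\Psi(f_n)\to R_\Psi^*$ implies $\AUC(f_n)\to\AUC^*$, for every $\mathcal{D}$ and every sequence $(f_n)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathbb{I}[\cdot]$ for an indicator. Logarithms are natural.

\section{The OPAUC Approach}\label{sec:alg}

Fix $\lambda>0$ and any sequence $(\x_1,y_1),\ldots,(\x_T,y_T)$ with $\x_t\in\mathbb{R}^d$ and $|\x_t|\le1$. Let $J_t=\{i<t: y_i\ne y_t\}$ and $n_t=|J_t|$. Let $\bc_t$ and $S_t$ be the mean and covariance matrix of $(\x_i)_{i\in J_t}$, and put $\z_t=y_t(\x_t-\bc_t)$. The loss in round $t$ is
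\begin{align}
\cL_t(\w)&=\frac\lambda2|\w|^2+\frac1{2n_t}\sum_{i\in J_t}\big(1-y_t(\x_t-\x_i)^\top\w\big)^2\nonumber\\
&=\tfrac12(1-\z_t^\top\w)^2+\tfrac12\w^\top(\lambda I+S_t)\w.\label{eq:loss}
\end{align}
If $n_t=0$, all losses in round $t$ are set to zero. OPAUC starts from $\w_1=\mathbf{0}$, suffers $\cL_t(\w_t)$, and then moves to $\w_{t+1}=\w_t-\eta\nabla\cL_t(\w_t)$; this is the order used in the original proofs. With $\kappa=4+\lambda$, we have
\begin{equation}\label{eq:trace}
\tr S_t\le1\quad\text{and}\quad
\lambda+|\z_t|^2+\tr S_t=\lambda+\frac1{n_t}\sum_{i\in J_t}|\x_t-\x_i|^2\le\kappa .
\end{equation}

\paragraph{The Low-Rank Version.} Each example $i$ receives independent standard Gaussians $\xi_{i1},\ldots,\xi_{i\tau}$, and $S_t$ is approximated by
\begin{equation}\label{eq:sketch}
\Sh_t=\frac1\tau\sum_{j=1}^\tau\g_{tj}\g_{tj}^\top,
\quad\text{where}\quad
\g_{tj}=\frac1{\sqrt{n_t}}\sum_{i\in J_t}\xi_{ij}(\x_i-\bc_t).
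\end{equation}
This needs $O(\tau d)$ memory, for the class means and the class sums of $\xi_{ij}\x_i$ and $\xi_{ij}$. Let $\Lh_t$ be Eq.~\eqref{eq:loss} with $\Sh_t$ in place of $S_t$. The low-rank version runs the same update on $\Lh_t$. All probabilities in its analysis refer to the sketch.

\paragraph{Remark.} Eq.~\eqref{eq:sketch} is the construction described by \citet{GJZZ13}: a Gaussian matrix $RR^\top$ with mean $I$ is inserted between the centered data matrix and its transpose. Their expanded formulas omit cross terms and are inconsistently normalized, and we do not analyze those literally. Their proof works with $S_t^{1/2}RR^\top S_t^{1/2}$, which has the same law as $\Sh_t$. Our proof covers that form too, because it uses only that $\g_{t1},\ldots,\g_{t\tau}$ are independent $\mathcal{N}(0,S_t)$ vectors for each fixed $t$.

\section{Main Theoretical Result}\label{sec:main}

We begin with consistency. The proof is given in Section~\ref{pf:con}.

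\begin{theorem}\label{thm:con}
For every distribution $\mathcal{D}$ and every measurable $f$,
\[
\AUC^*-\AUC(f)\le2\sqrt{R_\Psi(f)-R_\Psi^*}.
\]
In particular, the square loss is consistent with AUC.
\end{theorem}

For the regret bounds, let $\w_*$ minimize $\sum_t\cL_t$. Take $B>0$ and $L^*$ such that $|\w_*|\le B$ and $\sum_t\cL_t(\w_*)\le TL^*$, and consider the stepsize
\begin{equation}\label{eq:step}
\eta=\frac1{\kappa+\sqrt{\kappa^2+\omega\kappa TL^*/B^2}},\qquad\omega\in\{1,2\}.
\end{equation}
The next theorem treats exact covariance matrices, and is proved in Section~\ref{pf:exact}.

\begin{theorem}\label{thm:exact}
For $\omega=2$, OPAUC satisfies
\[
\sum\nolimits_t\cL_t(\w_t)-\sum\nolimits_t\cL_t(\w_*)\le\kappa B^2+B\sqrt{2\kappa TL^*}.
\]
For $\omega=1$, the same holds with last term $\frac32B\sqrt{\kappa TL^*}$.
\end{theorem}

We turn to the low-rank version. Let $r=\max_t\sum_\nu\nu/(\lambda+\nu)$ be the effective numerical rank, where $\nu$ runs over the eigenvalues of $S_t$. The following theorem is proved in Section~\ref{pf:main}.

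\begin{theorem}\label{thm:main}
Let $0<\delta<1$, $0<\epsilon\le1/2$ and
\[
\tau\ge\frac{32\min\{1,r\}}{\epsilon^2}\log\frac{2T}\delta .
\]
For $\omega=2$, the low-rank version satisfies, with probability at least $1-\delta$,
\[
\sum\nolimits_t\Lh_t(\w_t)-\sum\nolimits_t\cL_t(\w_*)\le2\epsilon TL^*+\kappa B^2+B\sqrt{2\kappa TL^*}.
\]
For $\omega=1$, the same holds with last term $\frac32B\sqrt{\kappa TL^*}$.
\end{theorem}

Thus $\tau\ge32\epsilon^{-2}\log(2T/\delta)$ suffices in every dimension, with no assumption on the eigenvalues.

\paragraph{Remark.} The bounds of \citet{GJZZ13} have $2\kappa B^2$ where ours have $\kappa B^2$. Their statements also differ from ours in the following three respects, each of which is refuted in Section~\ref{sec:ex}.
\begin{itemize}
\item[(a)] They bound the absolute value of the difference in Theorem~\ref{thm:main}. This difference can be negative and of order $T$.
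\item[(b)] They require $\tau\ge32r\lambda\epsilon^{-2}\log(2dT/\delta)$, which is insufficient for small $\lambda$. Their condition implies ours if $\lambda\ge1$ or $r\lambda\ge1$, and always does once the factor $\lambda$ is deleted.
\item[(c)] They pair the term $B\sqrt{2\kappa TL^*}$ with $\omega=1$ instead of $\omega=2$.
\end{itemize}

\section{Proofs}\label{sec:pf}

This section proves the three theorems in order. No result from the cited papers is assumed.

\subsection{Proof of Theorem~\ref{thm:con}}\label{pf:con}

Let $\mu=(P+Q)/2$, and write $dP=(1+h)\,d\mu$ and $dQ=(1-h)\,d\mu$. Expectations below are over independent $\x,\x'\sim\mu$, and $\Delta f=f(\x)-f(\x')$. Then $|h|\le1$ and $\E h=0$. Put $a=1/(1+\E h^2)$, so that $a\ge1/2$ and $a\E h^2=1-a$.

We may assume $R_\Psi(f)<\infty$. By Fubini's theorem, $f$ is then square integrable under $P$ and under $Q$. Adding a constant to $f$ changes neither $R_\Psi$ nor AUC, so we also assume $\E f=0$. The two class means of $f$ are then $m$ and $-m$, where $m=\E[fh]$. Hence
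\begin{align*}
R_\Psi(f)&=1-4m+2m^2+2\E f^2\\
&=(2a-1)+2(m-1+a)^2+2\E(f-ah)^2 .
\end{align*}
Both squares vanish at $f=ah$. Therefore $R_\Psi^*=2a-1$, and
\begin{equation}\label{eq:excess}
R_\Psi(f)-R_\Psi^*\ge2\E(f-ah)^2=\E(\Delta f-a\Delta h)^2 .
\end{equation}

The density of $P\times Q$ with respect to $\mu\times\mu$ is $1-h(\x)h(\x')+\Delta h$. Swapping $\x$ and $\x'$ preserves the first two terms and reverses $\sgn\Delta f$, so
\[
\AUC(f)=\tfrac12+\tfrac12\E[\Delta h\,\sgn\Delta f].
\]
This formula holds for every measurable $f$, and is maximized by $f=h$. When $\Delta f\,\Delta h\le0$, we have $a|\Delta h|\le|\Delta f-a\Delta h|$. It follows that
\[
\AUC^*-\AUC(f)\le\E\big[|\Delta h|\,\mathbb{I}[\Delta f\,\Delta h\le0]\big]
\le\frac1a\,\E|\Delta f-a\Delta h|\le2\sqrt{R_\Psi(f)-R_\Psi^*},
\]
by the Cauchy--Schwarz inequality and Eq.~\eqref{eq:excess}.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

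The following lemma is the argument of \citet{CLW96}, written for vector residuals.

\begin{lemma}\label{lem:gd}
Let $F_t(\w)=\frac12|A_t\w-\bb_t|^2$ with $\|A_t^\top A_t\|\le\beta$, and let $0<\eta<1/\beta$. If $\w_1=\mathbf{0}$ and $\w_{t+1}=\w_t-\eta\nabla F_t(\w_t)$, then for every $\bu$,
\[
\sum\nolimits_tF_t(\w_t)\le\frac{\sum_tF_t(\bu)}{1-\eta\beta}+\frac{|\bu|^2}{2\eta}.
\]
\end{lemma}

\begin{proof}
Put $\e=A_t\w_t-\bb_t$ and $\e_*=A_t\bu-\bb_t$. Since $\nabla F_t(\w_t)=A_t^\top\e$,
\begin{align*}
\frac{|\w_{t+1}-\bu|^2-|\w_t-\bu|^2}\eta
&=-2\e^\top(\e-\e_*)+\eta|A_t^\top\e|^2\\
&\le-|\e|^2+\big(2\e^\top\e_*-(1-\eta\beta)|\e|^2\big)
\le-|\e|^2+\frac{|\e_*|^2}{1-\eta\beta}.
\end{align*}
Summing over $t$ and dividing by two gives the claim.
\end{proof}

The loss in Eq.~\eqref{eq:loss} has this form, with $A_t$ obtained by stacking $\z_t^\top$ on $(\lambda I+S_t)^{1/2}$. By Eq.~\eqref{eq:trace}, $\|A_t^\top A_t\|\le\lambda+|\z_t|^2+\tr S_t\le\kappa$. Lemma~\ref{lem:gd} gives
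\begin{equation}\label{eq:basic}
\sum\nolimits_t\cL_t(\w_t)\le\frac{\sum_t\cL_t(\w_*)}{1-\eta\kappa}+\frac{B^2}{2\eta}=:U .
\end{equation}
Let $s$ be the square root in Eq.~\eqref{eq:step}. Then $1/(1-\eta\kappa)=1+\kappa/s$ and $0\le s-\sqrt{\omega\kappa TL^*}/B\le\kappa$, so
\begin{equation}\label{eq:tune}
U-\sum\nolimits_t\cL_t(\w_*)\le\frac{\kappa TL^*}s+\frac{B^2(\kappa+s)}2
\le\kappa B^2+\Big(\frac1{\sqrt\omega}+\frac{\sqrt\omega}2\Big)B\sqrt{\kappa TL^*}.
\end{equation}
The factor in parentheses is $\sqrt2$ for $\omega=2$ and $3/2$ for $\omega=1$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

We need one standard Chernoff estimate \citep[cf.][]{LM00}.

\begin{lemma}\label{lem:chi}
Let $\g_1,\ldots,\g_\tau$ be independent $\mathcal{N}(0,\Sigma)$ vectors with $\tr\Sigma\le\rho m$, where $0<\rho\le1$. For $0<\theta\le1/4$,
\[
\Pr\Big[\frac1\tau\sum\nolimits_j|\g_j|^2>\tr\Sigma+\theta m\Big]\le\exp\Big(-\frac{\tau\theta^2}{5\rho}\Big).
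\]
\end{lemma}

\begin{proof}
We may assume $\Sigma\ne0$. In an eigenbasis of $\Sigma$, the variable $X=\sum_j|\g_j|^2/\tr\Sigma$ is a convex combination of $\chi^2_\tau$ variables. For $s=2\theta/5\le1/10$, convexity of the exponential gives
\[
\log\E e^{s(X-\tau)}\le\tau\Big(-s-\frac12\log(1-2s)\Big)=\tau\sum_{k\ge2}\frac{(2s)^k}{2k}\le\frac{\tau s^2}{1-2s}\le\frac{\tau\theta^2}5 .
\]
The event in question implies $X-\tau>\tau\theta/\rho$. By Markov's inequality, its probability is at most $\exp\big(\tau\theta^2/5-2\tau\theta^2/(5\rho)\big)$, and the claim follows from $\rho\le1$.
\end{proof}

If $r=0$, then $\Sh_t=S_t=0$ and Theorem~\ref{thm:exact} applies. Otherwise, put $\rho=\min\{1,r\}$ and $\theta=2\epsilon/5\le1/5$. Every eigenvalue $\nu$ of $S_t$ satisfies $\nu\le\rho(\lambda+\nu)$ and $\nu\le1$. Hence
\[
\w_*^\top S_t\w_*\le2\rho\cL_t(\w_*)\quad\text{and}\quad\tr S_t\le\min\{1,(1+\lambda)r\}\le\rho\kappa .
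\]
In each round with $n_t>0$, apply Lemma~\ref{lem:chi} to the scalars $\w_*^\top\g_{tj}$ with $m=2\cL_t(\w_*)$, and to the vectors $\g_{tj}$ with $m=\kappa$. Since $\theta^2/5\ge\epsilon^2/32$, each application fails with probability at most $\delta/(2T)$. So with probability at least $1-\delta$, all these rounds satisfy
\[
\Lh_t(\w_*)\le(1+\theta)\cL_t(\w_*)\quad\text{and}\quad\tr\Sh_t\le\tr S_t+\theta\kappa .
\]

On this event, Eq.~\eqref{eq:trace} shows that Lemma~\ref{lem:gd} applies to $\Lh_t$ with $\beta=(1+\theta)\kappa$. Indeed, $\eta\kappa\le1/2$ gives $1-\eta\beta\ge(1-\theta)(1-\eta\kappa)>0$. As $(1+\theta)/(1-\theta)\le1+\epsilon$, we obtain
\[
\sum\nolimits_t\Lh_t(\w_t)\le(1+\epsilon)\frac{\sum_t\cL_t(\w_*)}{1-\eta\kappa}+\frac{B^2}{2\eta}\le U+2\epsilon TL^*,
\]
with $U$ as in Eq.~\eqref{eq:basic}. Eq.~\eqref{eq:tune} finishes the proof.\qed

\section{Counterexamples}\label{sec:ex}

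We now justify the corrections (a)--(c) of Section~\ref{sec:main}. Each example remains valid when the other two corrections are made.

\subsection{The Absolute Value}

Let $d=\lambda=1$. Present one negative instance at $0$, then $n$ positives at $1$, and then $n$ positives at $-1$. For every $\tau$, we have $\Sh_t=S_t=0$, and the losses in the two blocks are $\frac14+(w-\frac12)^2$ and $\frac14+(w+\frac12)^2$. Thus $w_*=0$ has total loss $n$. Take $B=1$ and $TL^*=n$, so that $\eta=\Theta(n^{-1/2})$.

The iterates stay in $[-\frac12,\frac12]$, and each step multiplies the distance to the minimizer of the current block by $1-2\eta$. The algorithm therefore has total loss $n/2+O(\sqrt n)$. The absolute difference is $n/2-O(\sqrt n)$, whereas the claimed bound for $\epsilon=1/10$ is $n/5+O(\sqrt n)$.

\subsection{The Factor $\lambda$}

Let $d=\tau=1$, $\epsilon=\delta=1/10$ and $\lambda\le1/12$. Present negatives at $1$ and $-1$, and then $n$ positives at $1$. In all positive rounds, $z_t=S_t=1$ and $\Sh_t=g^2$, for one and the same standard Gaussian $g$. Since
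\[
\min_w\big\{\tfrac12(1-w)^2+\tfrac12\sigma w^2\big\}=\frac\sigma{2+2\sigma},
\]
the case $\sigma=1+\lambda$ shows that we may take $B=1$ and $TL^*=0.26n$.

With probability $\Pr[g^2\ge2]>0.15$, all these rounds have $\Lh_t(w)\ge1/3$ for every $w$, and the regret exceeds $0.07n$. The claimed bound is $0.052n+O(\sqrt n)$, uniformly in $\lambda$, so it fails for a large fixed $n$. Yet $r\le1$, so $\tau=1$ meets the original condition once $\lambda$ is small enough.

\subsection{The Stepsize}

Let $d=2$ and $\omega=1$, and for now let $\lambda=0$. Write $\w=(v,v')$, and put $\alpha=\sqrt{15}/4$, $\bu=(0,4)$ and $\gamma=2/k$ for an integer $k\ge8$. Present three blocks:
\begin{enumerate}
\item one negative $(-\alpha,0)$, and then $k^3$ positives $(-\alpha,\gamma)$;
\item $M^2$ positives $(-\alpha,\frac14)$, and then $M$ negatives $(-\alpha,0)$;
\item $k^4$ pairs, each a positive $(\alpha,0)$ followed by a negative $(\alpha,\frac14)$.
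\end{enumerate}
Take $B=|\w_*|$ and $TL^*=\sum_t\cL_t(\bu)$, and let $M\to\infty$ with $k$ fixed.

The total loss of $\bu$ in block 2 is at most $k^3/(2M)$. The losses in block 3 converge coefficientwise to $\frac12(1-2\alpha v)^2$ and $\frac12(1+2\alpha v)^2$, alternately. Hence $TL^*\to k^4+\frac12k^3(1-4\gamma)^2$. Block 2 contributes at least $\frac12M^2(1-v'/4)^2$ to the total loss, so the second coordinate of $\w_*$ tends to $4$. The first coordinate occurs only in block 3, whose limiting sum is $k^4(1+4\alpha^2v^2)$, so it tends to $0$. Thus $B\to4$, and the limiting stepsize is $\eta=(2+o(1))/k^2$ as $k\to\infty$.

The regret against $\w_*$ is at least the regret against $\bu$, which we bound block by block in the limit. In block 1, Bernoulli's inequality gives
\[
\frac12\sum_{j=0}^{k^3-1}\big[(1-\eta\gamma^2)^{2j}-(1-4\gamma)^2\big]\ge8k^2-32k-2\eta k^4=(4-o(1))k^2 .
\]
Block 2 contributes a nonnegative amount in the limit, and ends with $v=0$ and $0\le v'\le1/\gamma$. In block 3, the limiting residuals satisfy $e_1=1$ and $e_{j+1}=2-(1-q)e_j$, where $q=4\alpha^2\eta$. By induction, $1\le e_j\le1+q$. Each pair therefore contributes
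\[
\tfrac12(e_j^2+e_{j+1}^2)-1\ge e_j+e_{j+1}-2=qe_j\ge q,
\]
and the block contributes at least $qk^4=(7.5-o(1))k^2$.

The regret is thus at least $(11.5-o(1))k^2$. The claimed bound $2\kappa B^2+B\sqrt{2\kappa TL^*}$ is $(8\sqrt2+o(1))k^2$, and $8\sqrt2<11.32$. Fix $k$, and then $M$, large enough to violate it. Since $\sum_t\cL_t$ has a nonsingular Hessian, all quantities are continuous at $\lambda=0$, and the violation persists for small $\lambda>0$. It also persists in the low-rank version for small $\epsilon$ and large $\tau$, because $\Sh_t\to S_t$ almost surely as $\tau\to\infty$.

\section{Conclusion}\label{sec:con}

We have given elementary proofs of the guarantees for OPAUC. Completing a square proves consistency for every distribution, with a rate. Two scalar estimates per round prove the corrected low-rank regret bound, with a sketch size free of the dimension. It remains to determine the best constant in Theorem~\ref{thm:con}, and whether the factor $\log T$ in the sketch size can be removed.

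\end{document}
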